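\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}

\title{Accelerated forward mode minimization of positive definite quadratics with one vector of memory or less}
\author{Claude}
\date{Autonomous unpublished manuscript}

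\begin{document}
\maketitle

\begin{abstract}
Forward mode automatic differentiation keeps no tape, so gradient descent with the randomized forward mode gradient (RFG) stores nothing but its iterate. On a positive definite quadratic in $d$ variables with condition number $\kappa$, it takes on the order of $d\kappa$ steps. Accelerated methods lower this to $d\sqrt{\kappa}$ by storing a second vector. We prove that the second vector is unnecessary.
Given bounds on the spectrum, RFG-based gradient descent with correlated directions, a scheduled weight decay of either sign, and restarts from the origin reaches relative residual $\eps$ in an expected $d\sqrt{\kappa}\,\mathrm{polylog}(d\kappa/\eps)$ steps. This holds in exact arithmetic on every such quadratic with $d\ge16$. The steps are linear, and the schedule comes from a seed of polylogarithmic length. As a consequence, every positive definite linear system can be solved at the conjugate gradient rate, up to logarithmic factors, in the storage of the Gauss--Seidel method plus polylogarithmically many scalars.
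If the solution is sent to a write-only output, even one vector is more than is needed. For every fixed $\delta>0$, a related algorithm attains the same rate with $\delta d$ words of logarithmic length and polylogarithmically many further bits.
The proofs combine reversible computation in occupied memory with block elimination in a random basis, where the condition numbers of the pivots multiply to about $\kappa$. The logarithmic factors are large, so the results concern complexity and not practical running time.
\end{abstract}

\section{Introduction}
The reason to optimize with forward mode automatic differentiation (AD) is memory. One forward sweep returns a directional derivative $\langle\nabla f(\bx),\bz\rangle$ without recording the computation. Multiplying it by $\bz$ gives the forward gradient of \cite{baydin}, which Shukla and Shin \cite{shukla} study for general random directions under the name randomized forward mode gradient (RFG). If $\bz$ is regenerated from a seed, as in \cite{mezo}, gradient descent (GD) with the RFG overwrites $\bx\in\R^d$ and holds no other vector.

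The price is paid in iterations. On a quadratic with condition number $\kappa$, the analysis in \cite{shukla} gives $O(d\kappa\log(1/\eps))$ iterations for the best distribution of independent directions. That paper also studies the heavy ball method, and it leaves correlated constructions of the random vectors open. Nesterov-type methods reduce the count to $O(d\sqrt\kappa\log(1/\eps))$ \cite{nesterov,spokoiny}. However, every momentum method keeps at least two vectors. Once the tape is gone, this doubles the storage of the optimizer.

The same choice is an old one for linear systems. The Gauss--Seidel method works in one vector, while the Chebyshev and conjugate gradient methods need more and reach the rate $\sqrt\kappa$. The question of this paper is whether acceleration requires the extra storage.

For quadratics it does not. We consider the iteration
\begin{equation}\label{eq:step}
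\bx^{(k+1)}=\bx^{(k)}-\Big(\eta_k\langle\nabla f(\bx^{(k)}),\bz_k\rangle+\lambda_k\langle\bx^{(k)},\bz_k\rangle\Big)\bz_k ,
\end{equation}
which is RFG-based GD with a weight decay along the same direction. Theorem~\ref{thm:one} gives a random schedule $(\eta_k,\lambda_k,\bz_k)$ for which \eqref{eq:step}, restarted from the origin until a residual test is passed, needs $d\sqrt\kappa$ steps up to logarithmic factors. The schedule uses no information on $f$ other than bounds on the spectrum. The directions are correlated, and the $\lambda_k$ may be large or negative.
Theorem~\ref{thm:less} goes below one vector. It retains the accelerated rate with a working memory that is an arbitrarily small fixed fraction of a vector, provided that the solution is written out piece by piece. That theorem holds in finite precision.

Two ideas are combined. The first is that the Chebyshev recurrence is reversible, so it can be run in memory that is already occupied and then undone. This inverts a matrix whose size is a fraction of $d$ inside the array $\bx$. Block elimination reduces the full problem to a bounded number of such inversions. These inversions are nested, so their costs multiply, and each pivot may be as ill conditioned as the whole matrix. The second idea removes this loss. In a random basis, each pivot sees only its own slice of the spectrum, and the product of the condition numbers telescopes to about $\kappa$.

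\textbf{Related work.}
The published bounds for one-vector methods on general positive definite matrices are, as far as we know, linear in $\kappa$ in the worst case. Examples are those for randomized Gauss--Seidel \cite{leventhal} and for RFG-based GD \cite{shukla}. Successive over-relaxation attains $\sqrt\kappa$ under structural assumptions such as consistent ordering \cite{young54}. Chebyshev step sizes accelerate GD without momentum \cite{young53}, but the whole gradient must be stored before the iterate is overwritten. In zeroth-order training, a short window of momentum can be replayed from seeds \cite{adamezo}. Parallel algorithms for inversion \cite{csanky} lead to solvers with polylogarithmic space and superpolynomial time. Memory lower bounds are known for nonsmooth convex optimization \cite{marsden,menart}, and they do not apply to quadratics.

Our tools come from two other areas. The three-register product in Lemma~\ref{lem:arith} is due to Ben-Or and Cleve \cite{benor}. Borrowing occupied memory and restoring it is the principle of catalytic computation \cite{buhrman}, and related techniques give in-place bilinear algorithms \cite{dumas} and improved time--space trade-offs \cite{orozco}. That a random rotation makes a triangular factorization reveal the spectrum goes back at least to \cite{demmel}, and nested iterative solvers built from random sketches appear in \cite{musco}. The short seed comes from the orthogonal designs of \cite{osp}. The contribution here is to obtain the accelerated rate from these ingredients without a second vector.

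Section~\ref{sec:prelim} develops the in-place arithmetic. Section~\ref{sec:main} states the algorithm and the two theorems. Section~\ref{sec:analysis} contains the analysis, and the appendices complete the proofs.

\section{Preliminaries on in-place computation}\label{sec:prelim}
We work in the following setting. It covers least squares problems of full column rank after scaling.

\begin{assumption}\label{ass}
The objective is $f(\bx)=\frac12\bx^\top H\bx-b^\top\bx$ on $\R^d$, where $d\ge16$, $b\neq0$, and $H$ is symmetric with $\kappa^{-1}I\preceq H\preceq I$. The bound $\kappa\ge2$ is known and has been rounded up to a power of two. The tolerance is $\eps\in(0,1/2)$.
\end{assumption}

We write $\bx^*=H^{-1}b$ and $\Lambda=\log(d\kappa/\eps)$. Norms are Euclidean or spectral. The letter $C$ denotes an absolute constant whose value may change from one occurrence to the next.

Fix a power of two $m$ with $16\le m\le d$. Let $N$ be the power of two in $[2d,4d)$ and let $n=N/m$. Then
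\begin{equation}\label{eq:sizes}
n\ge2,\qquad 4n<16d/m\le d .
\end{equation}
Pad $H$ and $b$ with zeros to obtain $\bar H\in\R^{N\times N}$ and $\bar b\in\R^N$. Their blocks of size $n$ are denoted by $\bar H_{pq}$ and $\bar b_p$, where $1\le p,q\le m$.

\subsection{Register programs}
A \emph{program} acts on three registers $\by_1,\by_2,\by_3\in\R^n$. It is a finite sequence of instructions of the following types, with $i\ne j$:
\begin{itemize}
\item[(I1)] swap two registers, or multiply one register by a nonzero scalar;
\item[(I2)] $\by_i\gets\by_i+E\by_j$, where $E$ is a known matrix with $\|E\|\le1$ and $O(1)$ nonzero entries per row;
\item[(I3)] $\by_i\gets\by_i\pm\bar H_{pq}\by_j$;
\item[(I4)] $\by_i\gets\by_i\pm\bar b_p$.
\end{itemize}
Each instruction is an invertible linear map of $(\by_1,\by_2,\by_3,b)$. The \emph{growth} of a program is the largest value of $\max\{\|\Phi\|,\|\Phi^{-1}\|\}$ over the maps $\Phi$ computed by its initial segments. Growth will control the effect of errors.

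\begin{definition}
An $n\times n$ matrix $M$ is \emph{$(T,\Gamma)$-computable}, where $T,\Gamma\ge1$, if some program of length at most $T$ and growth at most $\Gamma$ maps every $(\by_1,\by_2,\by_3)$ to $(\by_1+M\by_2,\by_2,\by_3)$. A matrix made of $n\times n$ blocks is $(T,\Gamma)$-computable if each of its blocks is.
\end{definition}

The third register may hold arbitrary data, which the program must restore. Hence a program can call another one, with the registers renamed, and use no additional memory. We bound the growth of such calls by the following rule. Suppose that a program is a concatenation of subprograms of growth at most $\Gamma$. If the maps computed up to the boundaries between subprograms, and their inverses, have norm at most $\Gamma'$, then the whole program has growth at most $\Gamma\Gamma'$.

All programs below are written without reference to the entries of $H$ and $b$. Their lengths therefore do not depend on $f$. Hypotheses on norms and spectra serve only to bound growth and error.

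\subsection{Sums and products}
\begin{lemma}\label{lem:arith}
Let $M$ and $M'$ be $(T,\Gamma)$-computable, with at most $m$ block rows and columns and with norms at most $R$, where $R\ge1$. Then $M\pm M'$ and $MM'$, when defined, are $(12mT,16mR^5\Gamma)$-computable. For single blocks, $m$ may be replaced by $1$. For $\alpha\ne0$, the matrix $\alpha M$ is $(T+2,\,2\max\{|\alpha|,|\alpha|^{-1}\}\Gamma)$-computable.
\end{lemma}
\begin{proof}
To compute $\alpha M$, divide $\by_1$ by $\alpha$, run the program for $M$, and multiply $\by_1$ by $\alpha$. For $\alpha=-1$ this leaves the growth unchanged. For a sum, run the two programs in succession.

For block $(p,q)$ of the product, run the following four subprograms for each $r$:
\begin{equation}\label{eq:comm}
\by_1\gets\by_1-M_{pr}\by_3,\quad
\by_3\gets\by_3+M'_{rq}\by_2,\quad
\by_1\gets\by_1+M_{pr}\by_3,\quad
\by_3\gets\by_3-M'_{rq}\by_2 .
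\end{equation}
Together they add $M_{pr}M'_{rq}\by_2$ to $\by_1$ and restore $\by_3$. The total length is at most $4m(T+2)$. At each boundary, the map computed so far and its inverse have norm at most $(1+R)^3(1+mR^2)\le16mR^5$.
\end{proof}

\textbf{A small example.} Take the scalars $M=2$ and $M'=3$. Starting from $(1,4,5)$, the sequence \eqref{eq:comm} visits $(-9,4,5)$, $(-9,4,17)$, $(25,4,17)$ and $(25,4,5)$. It has added $2\cdot3\cdot4$ to the first register and returned the borrowed value $5$.

\subsection{Inversion of one block}
\begin{lemma}\label{lem:inv}
Let $K\ge2$ and $\xi\in(0,1)$. There are an integer $k\le C\sqrt K\log(K/\xi)$ and a polynomial $\pi$, both depending only on $K$ and $\xi$, with the following property. Let $S\in\R^{n\times n}$ be symmetric and $(T,\Gamma)$-computable, with spectrum in $[1/(2K),2]$. Then $Y=\pi(S)$ is positive definite and $(CkT,Ck^3\Gamma)$-computable, and
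\[
\|Y\|\le3K,\qquad\|Y^{-1}-S\|\le\xi .
\]
\end{lemma}
\begin{proof}
Let $\rho=1-(2K)^{-1/2}\ge1/2$ and $X=((1+\rho^2)I-S)/(2\rho)$. The spectrum of $S$ lies in $[(1-\rho)^2,(1+\rho)^2]$, so $\|X\|\le1$. Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. They satisfy $\|U_j(X)\|\le j+1$, and their generating function gives $S^{-1}=\sum_{j\ge0}\rho^jU_j(X)$. Set
\[
Y=\sum_{j<k}\rho^jU_j(X),\qquad\text{so that}\qquad
\|Y-S^{-1}\|\le\frac{(k+1)\rho^k}{(1-\rho)^2}.
\]
Some $k\le C\sqrt K\log(K/\xi)$ makes the right side at most $\xi/8$. Then $\frac14I\preceq Y\preceq3KI$, and $\|Y^{-1}-S\|\le\|Y^{-1}\|\,\|Y-S^{-1}\|\,\|S\|\le\xi$.

By Lemma~\ref{lem:arith}, $\pm2X$ is $(CT,C\Gamma)$-computable. The map
\[
\Psi(\by_2,\by_3)=(2X\by_2-\by_3,\ \by_2)
\]
consists of a sign change, one call to the program for $2X$ with $\by_1$ borrowed, and a swap. Its inverse is obtained in the same way. By the Chebyshev recurrence, the first component of $\Psi^j(\by_2,\by_3)$ is $U_j(X)\by_2-U_{j-1}(X)\by_3$, and $\|\Psi^{\pm j}\|\le2(j+1)$.

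For $j=0,\dots,k-1$, add $\frac12\rho^j$ times the current second register to $\by_1$ and then apply $\Psi$. Afterwards apply $\Psi^{-1}$ a total of $k$ times. This pass restores $\by_2$ and $\by_3$. It adds $\frac12(Y\by_2-Y'\by_3)$ to $\by_1$, where $Y'=\sum_{j<k}\rho^jU_{j-1}(X)$. Now negate $\by_3$, repeat the pass, and negate $\by_3$ again. The terms in $Y'$ cancel, and $Y\by_2$ has been added to $\by_1$.

The length is at most $CkT$. With $\bm w=(\by_2,\by_3)$, the map at each boundary has the form $(\by_1,\bm w)\mapsto(\by_1+F\bm w,F'\bm w)$, where $\|F\|\le Ck^2$ and $\|(F')^{\pm1}\|\le Ck$. This map and its inverse have norm at most $Ck^3$.
\end{proof}

\section{RFG-based gradient descent with weight decay}\label{sec:main}
A \emph{schedule} is a finite sequence of triples $(\eta_k,\lambda_k,\bz_k)\in[0,\infty)\times\R\times\R^d$ to be used in \eqref{eq:step}. Algorithm~\ref{alg} runs independent random schedules until the residual is small. Its stopping test takes $d$ directional derivatives and one scalar accumulator.

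\begin{algorithm}[ht]
\caption{RFG-based GD with weight decay and restarts}\label{alg}
\begin{algorithmic}
\State $g_0\gets\|\nabla f(0)\|$
\Repeat
\State $\bx\gets0$; draw a new seed
\For{each $(\eta,\lambda,\bz)$ in the schedule generated by the seed}
\State $\bx\gets\bx-\big(\eta\langle\nabla f(\bx),\bz\rangle+\lambda\langle\bx,\bz\rangle\big)\bz$ \Comment{forward mode AD}
\EndFor
\Until{$\|\nabla f(\bx)\|\le\eps g_0$}
\end{algorithmic}
\end{algorithm}

\subsection{Acceleration with one vector}
\begin{theorem}\label{thm:one}
There is a distribution on schedules, depending only on $d$, $\kappa$ and $\eps$, with the following properties in exact arithmetic.
\begin{enumerate}
\item[(i)] Each direction has at most two nonzero entries, and all numbers in the schedule are at most $(d\kappa/\eps)^C$ in absolute value.
\item[(ii)] The schedule is generated step by step from $\Lambda^C$ random bits, using $\Lambda^C$ scalars of storage and $\Lambda^C$ operations per step.
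\item[(iii)] For every $f$ satisfying Assumption~\ref{ass}, Algorithm~\ref{alg} returns $\bx$ with $\|\nabla f(\bx)\|\le\eps\|\nabla f(0)\|$. The expected number of steps and of directional derivatives is at most
\[
d\sqrt\kappa\,\Lambda^C .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, suppose that $b$ and the rows of $H$ are given in read-only memory. Then $H\bx=b$ can be solved to relative residual $\eps$ in an expected $\nnz(H)\sqrt\kappa\,\Lambda^C$ arithmetic operations. The writable storage is $d+\Lambda^C$ scalars, including the output.
\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{app:one}.
\end{proof}

\begin{remark}
With unrestricted operations on real numbers, one could hide a momentum vector in the low-order digits of $\bx$. That cannot happen here. Within a round the iterate is a linear function of $b$, and the storage in (ii) does not depend on $f$.
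\end{remark}

\subsection{Acceleration with less than one vector}
In the next theorem the iterate is not stored at all. Each directional derivative is taken at the origin or at a coordinate vector. Its direction is a coordinate vector or a register padded with zeros. As in Theorem~\ref{thm:one}, we do not count the memory used inside an evaluation of $f$ and its derivative.

\begin{theorem}\label{thm:less}
Let Assumption~\ref{ass} hold with $\|b\|=1$, and let $m$ be a power of two with $16\le m\le d$. There is a randomized algorithm that writes a vector $\bx$ with $\|\nabla f(\bx)\|\le\eps$ to a write-only output. It stores
\[
\text{at most }\ \frac{16d}{m}\ \text{ words of }\ \beta\le C\big(\Lambda+m\log(m\Lambda)\big)\ \text{ bits}
\]
and $(m\Lambda)^C$ further bits. The expected number of directional derivatives is at most $d\sqrt\kappa\,(m\Lambda)^{Cm}$, and they are needed only to this working precision.
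\end{theorem}
\begin{proof}
See Appendix~\ref{app:less}.
\end{proof}

\begin{remark}
As long as $m\log(m\Lambda)\le\Lambda$, the word length is $O(\Lambda)$ with a constant independent of $m$. The saving by a factor of order $m$ is thus a saving in bits. For fixed $m$, the overhead over $d\sqrt\kappa$ is polylogarithmic. If $m\to\infty$ with $m\log(m\Lambda)=o(\Lambda)$, the registers hold $o(d)$ words and the overhead is $(d\kappa/\eps)^{o(1)}$.
\end{remark}

\section{Convergence analysis for quadratic functions}\label{sec:analysis}
For a positive definite $G\in\R^{N\times N}$ and $0\le j<m$, let $\Sigma_j(G)$ be the Schur complement of its leading $jn\times jn$ block, with $\Sigma_0(G)=G$. The leading $n\times n$ block of $\Sigma_j(G)$ is the \emph{$j$th pivot}. We use three standard facts. The map $\Sigma_j$ is homogeneous and monotone for $\preceq$. The matrix $\Sigma_j(G)^{-1}$ is a trailing principal submatrix of $G^{-1}$. Eliminating the pivot from $\Sigma_j(G)$ gives $\Sigma_{j+1}(G)$.

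Each product with a pivot calls the inversion of the previous pivot. By Lemma~\ref{lem:inv}, the total cost is governed by the square root of the product of their condition numbers. In the given basis this product can be as large as $\kappa^m$, as block diagonal matrices show. We first find a basis in which it is about $\kappa$.

\subsection{Pivots in a random basis}
Set $w=\lfloor n/(8\log_2\kappa)\rfloor$. For an index set $J$, let $Q_J$ denote the columns of $Q$ indexed by $J$.

\begin{lemma}\label{lem:angle}
There are a number $\theta\in[(m\Lambda)^{-C},1]$ and a random orthogonal matrix $Q\in\R^{N\times N}$ such that
\begin{equation}\label{eq:angle}
\mathbb P\big(Q_J^\top VQ_J\succeq\theta I\big)\ge1-8N^{-3}
\end{equation}
for every $J$ with $n\le|J|\le N-n$ and every orthogonal projector $V$ of rank $|J|+w$. The matrix $Q$ is a product of at most $(m\Lambda)^C$ orthogonal matrices with $O(1)$ nonzero entries per row and column. Any row or column of a factor is generated from a seed of $(m\Lambda)^C$ bits in time $(m\Lambda)^C$.
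\end{lemma}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

The lemma needs $w$ spare dimensions, so the spectrum must be nearly flat within $w$ places of each block boundary. A random padding arranges this. Draw $s$ uniformly from $\{0,\dots,n-1\}$, independently of $Q$, and set
\begin{equation}\label{eq:G}
\widetilde H=\diag\big(H,\ I_s,\ \kappa^{-1}I_{N-d-s}\big),\qquad G=Q^\top\widetilde HQ .
\end{equation}
Note that $\widetilde H^{-1}\bar b$ is $\bx^*$ padded with zeros.

\begin{definition}
A \emph{profile} is a sequence of powers of two $1=u_0\ge u_1\ge\dots\ge u_m=\kappa^{-1}$. It \emph{fits} $G$ if, for all $0\le j<m$, we have $\|\Sigma_j(G)\|\le u_j/\theta$ and the $j$th pivot is at least $\frac14\theta u_{j+1}I$.
\end{definition}

If the profile fits, the $j$th pivot has condition number at most $K_j$, where
\begin{equation}\label{eq:tele}
K_j=\frac{4u_j}{\theta^2u_{j+1}},\qquad\prod_{j=0}^{m-1}K_j=\kappa\Big(\frac4{\theta^2}\Big)^m\le\kappa\,(m\Lambda)^{Cm}.
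\end{equation}

\begin{proposition}\label{prop:fit}
With probability at least $1/2$ over $(s,Q)$, some profile fits $G$.
\end{proposition}
\begin{proof}
Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H$. Put $h_i=1$ for $i\le0$ and $h_i=\kappa^{-1}$ for $i>d$. The ordered eigenvalues of $\widetilde H$ are then $\nu_i=h_{i-s}$. The gaps $\gamma_i=\log_2(h_i/h_{i+1})$ are nonnegative and sum to $\log_2\kappa$. Each integer has at most one representation $jn-s$ with $0\le s<n$. Therefore
\[
\mathbb E\sum_{j=1}^{m-1}\log_2\frac{\nu_{jn-w}}{\nu_{jn+w}}
=\frac1n\sum_{s=0}^{n-1}\sum_{j=1}^{m-1}\sum_{i=-w}^{w-1}\gamma_{jn-s+i}
\le\frac{2w}{n}\log_2\kappa\le\frac14 .
\]
By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:flat}
\nu_{jn-w}\le2\nu_{jn+w}\qquad(1\le j<m).
\end{equation}

Fix $s$ and $1\le j<m$. Let $J=\{1,\dots,jn\}$, and let $V$ project onto the first $jn+w$ eigenvectors of $\widetilde H$. Since $\widetilde H\succeq\nu_{jn+w}V$, the event in \eqref{eq:angle} implies
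\begin{equation}\label{eq:low}
G_{JJ}\succeq\theta\nu_{jn+w}I .
\end{equation}
Next let $V'$ project onto the last $N-jn+w$ eigenvectors. Then $\widetilde H^{-1}\succeq V'/\nu_{jn-w}$, so the event in \eqref{eq:angle} for $J^c$ and $V'$ implies
\begin{equation}\label{eq:up}
\Sigma_j(G)^{-1}=Q_{J^c}^\top\widetilde H^{-1}Q_{J^c}\succeq\frac{\theta}{\nu_{jn-w}}I .
\end{equation}
These $2(m-1)$ events all hold except with probability at most $16mN^{-3}\le1/4$.

Assume \eqref{eq:flat}--\eqref{eq:up}. For $1\le j<m$, let $u_j$ be the least power of two that is at least $\nu_{jn-w}$. Then $\|\Sigma_j(G)\|\le u_j/\theta$ by \eqref{eq:up}, and for $j=0$ because $\|G\|\le1$. The inverse of the $j$th pivot is a principal submatrix of the inverse of the leading $(j+1)n\times(j+1)n$ block of $G$. For $j\le m-2$, the eigenvalues of that pivot are therefore at least $\theta\nu_{(j+1)n+w}\ge\theta u_{j+1}/4$, by \eqref{eq:low} and \eqref{eq:flat}. For $j=m-1$ they are at least $\kappa^{-1}=u_m$.
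\end{proof}

The algorithm guesses the profile. It draws $m-1$ independent uniform elements of $\{1,\frac12,\dots,\kappa^{-1}\}$ and sorts them. By Proposition~\ref{prop:fit},
\begin{equation}\label{eq:guess}
\mathbb P(\text{the guessed profile fits }G)\ge\tfrac12(1+\log_2\kappa)^{-(m-1)} .
\end{equation}
The \emph{seed} of a round consists of $s$, the seed of $Q$, and the guessed profile.

\subsection{Block elimination in three registers}
\begin{proposition}\label{prop:elim}
Each seed determines programs $\mathcal P_1,\dots,\mathcal P_m$ of length at most $\sqrt\kappa\,(m\Lambda)^{Cm}$. Suppose that its profile fits $G$. Then these programs have growth at most $\kappa^C(m\Lambda)^{Cm}$, and there is $\widehat\bx\in\R^d$ with
\[
\|\widehat\bx-\bx^*\|\le\tfrac18\eps\|b\|
\]
such that $\mathcal P_p$ adds the $p$th block of $(\widehat\bx,0)\in\R^N$ to $\by_1$ and restores $\by_2$ and $\by_3$.
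\end{proposition}
\begin{proof}
Put $\eps'=\eps/(16\kappa)$ and $\xi=\eps'\theta/\kappa$. Let $\pi_j$ and $k_j$ be given by Lemma~\ref{lem:inv} for $(K_j,\xi)$, so that $k_j\le\sqrt{K_j}\,(m\Lambda)^C$. Starting from $M_0=\theta G$, define symmetric matrices by
\begin{equation}\label{eq:rec}
M_j=\begin{bmatrix}S_j&B_j^\top\\B_j&D_j\end{bmatrix},\qquad
Y_j=\pi_j(S_j),\qquad
M_{j+1}=\frac{u_j}{u_{j+1}}\big(D_j-B_jY_jB_j^\top\big).
\end{equation}
Here $S_j$ is $n\times n$, and the recursion ends with $M_{m-1}=S_{m-1}$ and $Y_{m-1}$. Assume that the profile fits.

\textbf{Step 1: The recursion is an exact elimination for a nearby matrix.}
Write $\Delta_j=Y_j^{-1}-S_j$ and
\[
G^{(j)}=\theta G+\diag(u_0\Delta_0,\dots,u_{j-1}\Delta_{j-1},0,\dots,0).
\]
We show by induction that $\|\Delta_i\|\le\xi$ for $i<j$ and that $u_jM_j=\Sigma_j(G^{(j)})$. This is clear for $j=0$. Suppose that it holds for $j$. Since $\theta G\succeq(\theta/\kappa)I$ and $u_i\le1$,
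\begin{equation}\label{eq:near}
(1-\eps')\theta G\preceq G^{(j)}\preceq(1+\eps')\theta G .
\end{equation}
Apply $\Sigma_j$ to \eqref{eq:near}. Because the profile fits, we obtain $\|M_j\|\le2$ and $S_j\succeq I/(2K_j)$. Lemma~\ref{lem:inv} now gives $\|\Delta_j\|\le\xi$ and $\|Y_j\|\le3K_j$. Moreover,
\[
\Sigma_j(G^{(j+1)})=u_j\begin{bmatrix}Y_j^{-1}&B_j^\top\\B_j&D_j\end{bmatrix}.
\]
If $j<m-1$, eliminating the leading block gives $u_{j+1}M_{j+1}$. This completes the induction and shows that \eqref{eq:near} also holds for $j=m$.

\textbf{Step 2: Back substitution.}
Let $Z_j=(\theta/\kappa)\Sigma_j(G^{(m)})^{-1}$. It is a principal submatrix of $(\theta/\kappa)(G^{(m)})^{-1}$, so $\|Z_j\|\le2$. The first block column of $\Sigma_j(G^{(m)})$ consists of $u_jY_j^{-1}$ and $u_jB_j$. The block inversion formula gives $Z_{m-1}=\theta Y_{m-1}/(\kappa u_{m-1})$ and
\begin{equation}\label{eq:back}
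Z_j=\frac{\theta}{\kappa u_j}\begin{bmatrix}Y_j&0\\0&0\end{bmatrix}+W_jZ_{j+1}W_j^\top,\qquad
W_j=\begin{bmatrix}-Y_jB_j^\top\\I\end{bmatrix}.
\end{equation}
By \eqref{eq:near}, $\|\kappa QZ_0Q^\top-\widetilde H^{-1}\|\le2\eps'\kappa=\eps/8$. Set
\[
P=\kappa\diag(I_d,0)\,QZ_0Q^\top,\qquad(\widehat\bx,0)=P\bar b .
\]
Then $\widehat\bx$ has the stated accuracy.

\textbf{Step 3: Length and growth.}
Multiply the sparse factors of $Q$ along a balanced binary tree. Its depth is at most $C\log(m\Lambda)$, and all partial products have norm one. By Lemma~\ref{lem:arith}, $Q$ and $Q^\top$ are computable with length and growth at most $(16m)^{C\log(m\Lambda)}\le(m\Lambda)^{Cm}$. The matrix $\widetilde H$ is $\bar H$ plus a known diagonal matrix. Hence $M_0$ is $(T_0,\Gamma_0)$-computable with $T_0,\Gamma_0\le(m\Lambda)^{Cm}$.

Suppose that $M_j$ is $(T_j,\Gamma_j)$-computable. Then so are its submatrices $S_j,B_j,B_j^\top,D_j$. Each of $Y_j$, $M_{j+1}$, $W_j$ and $W_j^\top$ is obtained from them by one use of Lemma~\ref{lem:inv} and a bounded number of uses of Lemma~\ref{lem:arith}. All norms involved are at most $CK_j$, and $1\le u_j/u_{j+1}\le K_j$. These four matrices are therefore $(T_{j+1},\Gamma_{j+1})$-computable with
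\[
T_{j+1}=m^Ck_jT_j,\qquad\Gamma_{j+1}=(mK_jk_j)^C\Gamma_j .
\]
By \eqref{eq:tele}, $T_m\le\sqrt\kappa\,(m\Lambda)^{Cm}$ and $\Gamma_m\le\kappa^C(m\Lambda)^{Cm}$.

The scalar in \eqref{eq:back} lies in $[\theta/\kappa,1]$, and $\|Z_{j+1}\|\le2$. Hence $Z_j$ is $(T_j',\Gamma_j')$-computable, where $T_m'=\Gamma_m'=1$ and
\[
T_j'=m^C\max\{T_{j+1}',T_m\},\qquad
\Gamma_j'=(mK_j)^C\max\{\Gamma_{j+1}',\kappa\Gamma_m/\theta\}.
\]
Using \eqref{eq:tele} again, $Z_0$, and then $P$, is computable with length at most $\sqrt\kappa\,(m\Lambda)^{Cm}$ and growth at most $\kappa^C(m\Lambda)^{Cm}$.

Finally, $\mathcal P_p$ runs the following for $q=1,\dots,m$:
\[
\by_1\gets\by_1-P_{pq}\by_2,\quad\by_2\gets\by_2+\bar b_q,\quad
\by_1\gets\by_1+P_{pq}\by_2,\quad\by_2\gets\by_2-\bar b_q .
\]
This adds $(P\bar b)_p$ to $\by_1$. It multiplies the length by at most $Cm$ and the growth by at most $(m\kappa)^C$. The length bounds used only \eqref{eq:tele}, which holds for every profile.
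\end{proof}

\subsection{From programs to RFG steps}
It remains to place the registers inside $\bx$ and to express the instructions by \eqref{eq:step}. The weight decay is used to shrink part of $\bx$ temporarily, so that the gradient depends almost entirely on the remaining part.

\begin{lemma}\label{lem:sim}
Let the registers be three disjoint cyclic intervals of $n$ coordinates of $\bx\in\R^d$, and let $0<\tau\le1/(Cd)$. Every instruction can be replaced by $O(d)$ steps of the form \eqref{eq:step}, chosen independently of $f$, whose directions have at most two nonzero entries. As linear maps of $(\bx,b)$, the instruction and the composition of these steps differ by at most $Cd\tau$ in norm.
\end{lemma}
\begin{proof}
A step with $\eta=0$ applies $I-\lambda\bz\bz^\top$. One such step scales a coordinate or swaps two coordinates. Any invertible linear map of two coordinates takes at most four steps: in its polar decomposition, the positive factor is a product of two scalings along eigenvectors, and the orthogonal factor is a product of at most two reflections. Thus (I1) and (I2) are carried out exactly in $O(d)$ steps. So is a cyclic shift of $\bx$, which is a product of three reversals.

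Let $J\subset\{1,\dots,d\}$, and let $\Pi_J$ be the coordinate projector onto $J$. Take distinct targets $a_1,\dots,a_t\notin J$, distinct rows $i_1,\dots,i_t$, and a sign $\sigma$. Consider the operation
\begin{equation}\label{eq:ideal}
x_{a_l}\gets x_{a_l}+\sigma\,\be_{i_l}^\top(H\Pi_J\bx-b),\qquad l=1,\dots,t .
\end{equation}
With $J=\emptyset$ it gives (I4). For (I3), let $J$ be the set of indices of block $q$ that are at most $d$, and take as rows the indices of block $p$ that are at most $d$. If either set is empty, there is nothing to do. Otherwise shift $\bx$ cyclically so that the source register begins at the first index of $J$. The target register then lies outside $J$. Apply \eqref{eq:ideal} with $(J,\sigma)$, apply it with $(\emptyset,-\sigma)$ to cancel $b$, and shift back. It therefore suffices to approximate \eqref{eq:ideal}.

First multiply all coordinates outside $J$ by $\tau$. Then, for each pair $(a,i)=(a_l,i_l)$, multiply $x_a$ by $-\sigma\tau^2$, take one step with $\lambda=0$ and
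\[
(\eta,\bz)=\begin{cases}(\tau^2,\ \be_i+\tau\be_a)&\text{if }i\ne a,\\(\tau^3,\ \be_a)&\text{if }i=a,\end{cases}
\]
and divide $x_a$ by $-\sigma\tau^2$. At the end, undo the first scaling.

At the time of a gradient step, the stored vector is $D\bm v$, where $\bm v$ is the unscaled vector. The diagonal matrix $D$ has entries $1$ on $J$, $-\sigma\tau^3$ at $a$, and $\tau$ elsewhere. The step acts by
\[
\bm v\gets\bm v-\eta D^{-1}\bz\;\bz^\top(HD\bm v-b).
\]
In both cases,
\[
\|{-\eta D^{-1}\bz}-\sigma\be_a\|\le\tau,\qquad\|\bz-\be_i\|\le\tau,\qquad\|D-\Pi_J\|\le\tau .
\]
So the step differs from the $l$th update in \eqref{eq:ideal} by at most $C\tau$. The initial segments of \eqref{eq:ideal} have norm at most $3$, and they are inverted by changing $\sigma$ to $-\sigma$. Lemma~\ref{lem:pert} bounds the total error by $Cd\tau$.
\end{proof}

\begin{remark}
Orthogonal designs are needed only for the short seed and the sparse directions. Without these requirements, $Q$ may be Haar distributed. A dense block of $Q$ is then applied row by row, and each row is a shear in a plane, which takes at most four steps.
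\end{remark}

\section{Summary}
On positive definite quadratics, the memory advantage of forward mode GD is compatible with acceleration. RFG-based GD with a signed weight decay, correlated directions and restarts takes $d\sqrt\kappa$ steps up to logarithmic factors, and it stores one vector (Theorem~\ref{thm:one}). With a write-only output, any fixed fraction of a vector suffices, also when memory is counted in bits (Theorem~\ref{thm:less}). Both results follow from running the Chebyshev recurrence in borrowed memory and from the telescoping identity \eqref{eq:tele}.

The results have three limits. The powers of $\Lambda$ are large and were not optimized, and we make no claim of practical speed. The cancellations rely on the linearity of $\nabla f$, so the proofs do not extend to general smooth convex functions. Finally, the construction uses the weight decay and a start at the origin. We do not determine whether the exponent $1/2$ can be reached on every quadratic with all $\lambda_k=0$.

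\appendix

\section{Proof of Theorem~\ref{thm:one} and Corollary~\ref{cor}}\label{app:one}
\begin{proof}
Take $m=16$, so that $(m\Lambda)^{Cm}\le\Lambda^{C}$ after increasing $C$, and draw a seed. For each block $p$ that meets $\{1,\dots,d\}$, run $\mathcal P_p$ on three consecutive cyclic intervals of $\bx$ of length $n$. The first interval starts at the first index of block $p$. The three intervals are disjoint by \eqref{eq:sizes}. The whole sequence has at most $T=\sqrt\kappa\,\Lambda^C$ instructions.

Suppose that the profile fits. By Proposition~\ref{prop:elim}, $\mathcal P_p$ adds block $p$ of $\widehat\bx$ to the corresponding coordinates of $\bx$ and changes nothing else. This includes the last block: if its register wraps around, the wrapped coordinates receive the padding zeros. Starting from $\bx=0$, the sequence therefore ends at $\widehat\bx$. The maps at the boundaries between the $\mathcal P_p$ add part of $P\bar b$ to $\bx$, and $\|P\|\le2\kappa$. Hence the whole sequence, acting on $(\bx,b)$, has growth at most $\Gamma=\kappa^C\Lambda^C$.

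The schedule is obtained by replacing each instruction as in Lemma~\ref{lem:sim}, with
\[
\tau=\frac{\eps}{C\,d\,T\,\Gamma^3}.
\]
It has at most $CdT$ steps for every seed. If the profile fits, Lemma~\ref{lem:pert} shows that the final iterate is within $\frac18\eps\|b\|$ of $\widehat\bx$. Then
\[
\|\nabla f(\bx)\|\le\|\bx-\bx^*\|\le\tfrac14\eps\|b\| ,
\]
and the stopping test is passed. The rounds are independent, so by \eqref{eq:guess} their expected number is at most $\Lambda^C$. This proves (iii).

The number $\tau$ and the absolute values of all scalars in instructions (I1) lie between $(d\kappa/\eps)^{-C}$ and $(d\kappa/\eps)^C$. The shears coming from (I2) have coefficients of absolute value at most one. This proves (i). The programs are described by a recursion of depth $O(m+\log\Lambda)$. Each level holds a bounded number of counters, scalars and register names. The sparse matrices at the bottom are diagonal or are supplied by Lemma~\ref{lem:angle}. Traversing this recursion proves (ii).

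For the corollary, a step with $\eta=0$ costs $O(1)$ operations. A step with $\eta\ne0$ reads rows $i$ and $a$ of $H$. Within one operation \eqref{eq:ideal}, the indices $i_l$ are distinct and so are the $a_l$. Each instruction therefore costs $O(\nnz(H))$ operations, plus $d\Lambda^C$ for generating its steps. The stopping test costs $O(\nnz(H))$. Since $d\le\nnz(H)$, the bound follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:less}}\label{app:less}
\begin{proof}
We use four registers, which hold fewer than $16d/m$ words by \eqref{eq:sizes}. Instructions (I3) and (I4) are executed one entry at a time through
\[
\be_i^\top H\bm v=\langle\nabla f(\be_i),\bm v\rangle-\langle\nabla f(0),\bm v\rangle,\qquad
b_i=-\langle\nabla f(0),\be_i\rangle .
\]
Here $\bm v$ is the source register placed on block $q$ and restricted to the first $d$ coordinates. Each instruction thus takes at most $2n$ directional derivatives.

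Let $T$ and $\Gamma$ be the bounds on length and growth in Proposition~\ref{prop:elim}. Use fixed-point numbers with $\beta_0=\lceil C\log(d\kappa T\Gamma/\eps)\rceil$ bits on each side of the binary point. This gives the stated word length. A round is abandoned if an overflow occurs.

For a given seed, let $\widetilde\bx\in\R^d$ be the vector whose block $p$ is the computed result of $\mathcal P_p$ started from zero registers. It is never stored, but any block of it can be recomputed, with the same result each time.

Suppose that the profile fits, and ignore overflow for the moment. Since $\|b\|=1$, the rounding error in one instruction is at most $Cd2^{-\beta_0}\|(\by_1,\by_2,\by_3,b)\|$. Along a given run, it can therefore be written as a rank-one perturbation of that instruction, of norm at most $Cd2^{-\beta_0}$. Apply Lemma~\ref{lem:pert} to each initial segment. It shows that the registers have norm at most $3\Gamma$ throughout, so no overflow occurs. It also gives $\|\widetilde\bx-\widehat\bx\|\le\eps/8$. Hence $\|H\widetilde\bx-b\|\le\eps/4$.

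To test a seed, accumulate each block of $H\widetilde\bx-b$ in the fourth register, recomputing the blocks of $\widetilde\bx$ as they are needed, and sum the squares. Whether or not the profile fits, this either overflows or gives $\|H\widetilde\bx-b\|$ to within $\eps/4$. Accept if the computed value is at most $\eps/2$. In that case recompute the blocks once more and write them to the output. Otherwise draw a new seed.

Every accepted vector has residual at most $\eps$, and every seed whose profile fits is accepted. A round runs $O(m^2)$ programs, and by \eqref{eq:guess} the expected number of rounds is at most $\Lambda^{Cm}$. This gives the bound on directional derivatives. The seed, the description of $Q$, and the recursion of depth $O(m+\log\Lambda)$ occupy $(m\Lambda)^C$ bits.
\end{proof}

\section{Useful estimates}\label{app:est}
\begin{lemma}\label{lem:pert}
Let $A_1,\dots,A_T$ be invertible, and suppose that the products $\Phi_k=A_k\cdots A_1$ satisfy $\|\Phi_k^{\pm1}\|\le\Gamma$ for $0\le k\le T$. If $\|A_k'-A_k\|\le\delta$ for all $k$ and $T\Gamma^2\delta\le1$, then
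\[
\|A_T'\cdots A_1'-\Phi_T\|\le2T\Gamma^3\delta .
\]
\end{lemma}
\begin{proof}
The matrix $\Phi_T^{-1}A_T'\cdots A_1'$ is the product of the factors $\Phi_k^{-1}A_k'\Phi_{k-1}$, each of which is within $\Gamma^2\delta$ of $I$. It is therefore within $(1+\Gamma^2\delta)^T-1\le2T\Gamma^2\delta$ of $I$.
\end{proof}

The proof of Lemma~\ref{lem:angle} uses three published results.
\begin{itemize}
\item[(F1)] \cite[Proposition A.3]{hmt} Let $\Omega$ be a $(k+w)\times k$ standard Gaussian matrix with $k\ge2$ and $w\ge0$. For $t>0$,
\[
\mathbb P\Big(\sigma_{\min}(\Omega)\le\frac{t(w+1)}{e\sqrt{k+w}}\Big)\le t^{w+1}.
\]
\item[(F2)] \cite[Theorem II.13]{davidson} An $N\times k$ standard Gaussian matrix has norm larger than $\sqrt N+\sqrt k+t$ with probability at most $e^{-t^2/2}$.
\item[(F3)] \cite[Theorem 1.1]{osp} Let $N=2^v\ge16$, $r\ge1$ and $\zeta\in(0,1/2)$. There is a distribution on $\mathrm{SO}(N)$, sampled with $O(rv+\log(1/\zeta))$ random bits, under which every monomial of degree $2r$ in the entries has expectation within $\zeta$ of its Haar expectation. Each sample is a product of at most $(rv)^C\log(1/\zeta)$ gates, which are listed from the seed in time polynomial in that bound. A gate is a matrix from a fixed finite set of orthogonal matrices, acting on a bounded number of the factors of $\R^N=(\R^2)^{\otimes v}$.
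\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Let $k=|J|$ and $R=8m\log_2\kappa$. By the choice of $w$,
\[
N\le R(w+1)\le(2R)^{w+1}.
\]
First let $Q$ be Haar distributed on $\mathrm{SO}(N)$. Since $k<N$, the matrix $Q_J$ has the law of $\Omega(\Omega^\top\Omega)^{-1/2}$, where $\Omega$ is an $N\times k$ standard Gaussian matrix. By invariance we may assume that $V$ projects onto the first $k+w$ coordinates. If $\Omega_1$ denotes the first $k+w$ rows of $\Omega$, then
\[
\lambda_{\min}(Q_J^\top VQ_J)\ge\sigma_{\min}(\Omega_1)^2/\|\Omega\|^2 .
\]
Apply (F1) with $t=(2R)^{-4}$ and (F2) with $t=2\sqrt N$. Each failure probability is at most $N^{-4}$. Outside these two events, the right side is at least
\[
\theta_0=\big(4eR(2R)^4\big)^{-2}.
\]

Let $A=Q_J^\top(I-V)Q_J$. Then $0\preceq A\preceq I$ and $\|A\|=1-\lambda_{\min}(Q_J^\top VQ_J)$. With $r=\lceil4\theta_0^{-1}\log N\rceil$, the Haar expectation satisfies
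\[
\mathbb E\tr A^r\le N(1-\theta_0)^r+2N^{-3}\le3N^{-3}.
\]
The trace is a homogeneous polynomial of degree $2r$ in the entries of $Q$. The absolute values of its coefficients sum to at most $N^{3r}$, since the entries of $I-V$ are bounded by one. Now draw $Q$ from (F3) with $\zeta=N^{-3r-3}$. Then $\mathbb E\tr A^r\le4N^{-3}$.

Set $\theta=1/(2r)$, so that $(1-\theta)^r\ge1/2$. Markov's inequality gives $\mathbb P(\|A\|>1-\theta)\le8N^{-3}$, which is \eqref{eq:angle}. Finally, $r\le(m\Lambda)^C$. Each gate has $O(1)$ nonzero entries in each row and column, and their positions are read from the binary digits of the index. The remaining claims therefore follow from (F3).
\end{proof}

\end{document}
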